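# Risk–Cost Planning in Polynomial Time Against Many Anonymous, Noisy Adversaries of Bounded Influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the tradeoff between risk and expected cost for an ego agent that faces $N$ reactive stochastic hybrid adversaries over $T$ steps. The joint state has dimension proportional to $N$, and a single adversary can cause a failure. We give a randomized planner that approximates the Pareto front over all feedback policies, to additive error $\epsilon$, in expected time polynomial in $N$, $T$ and $1/\epsilon$. The model must be known and fully observed, with bounded adversary drifts. The ego's transition density and running cost must be bounded and Lipschitz in the control. The adversaries must meet three conditions: they are anonymous, their additive noise has a regular density, and each has bounded total influence on the others. No continuity in the state and no mixing are required. The degree of the polynomial is large and depends on the single-agent model. The proof rests on an exact simulator whose trajectories coalesce, so that merging identical nodes keeps the search graph polynomial. If any one of the three conditions is dropped, approximating the minimum risk is NP-hard.

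## I. Introduction

This paper concerns planning among many agents that switch modes at random and react to the planner, such as pursuers or pedestrians. Each additional agent multiplies the number of joint modes and adds continuous dimensions. We ask whether the best tradeoffs between safety and performance can nevertheless be computed in polynomial time.

Multi-objective sampling-based planners have been developed for linear Gaussian systems [2] and for kinodynamic systems [3]. Vielmetti, Cherenson and Panagou [1] formulated the risk–cost problem for reactive stochastic hybrid environments. Their planner, SMO-SST, extends Stable Sparse RRT [4] by pruning nodes whose state distributions are close in Wasserstein distance. They prove that, with exact propagation of distributions, it is asymptotically near-optimal among scheduled sequences of feedback policies. Their bound on the search graph comes from compactness of the space of joint distributions and gives no polynomial running time. They leave asymptotic optimality and guarantees from finitely many particles to future work.

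Simulation methods avoid discretizing the state, but pay for the horizon. Sparse sampling [5] is exponential in the lookahead depth. Multilevel estimators are polynomial in the accuracy at a fixed discount [6] or a fixed depth [7], but their bounds are not polynomial in the horizon. Random grids [8] handle long horizons when the joint transition density is bounded. For $N$ agents that bound is typically exponential in $N$; see also [9].

A second approach exploits symmetry. In finite models, anonymous agents can be replaced by counts [10]. The closest work for continuous states is that of Bayraktar, Bäuerle and Kara [11], who treat teams of individually controlled agents by counting agents in $M$ spatial cells. This gives $\binom{N+M-1}{N}$ states, with $M$ of order $\epsilon^{-d}$ in dimension $d$, so the exponent of $N$ grows with the accuracy. Their analysis, like that of mean-field limits [12], uses continuity in the empirical distribution. Collision constraints lack this continuity, since moving one agent out of $N$ can turn a safe state into an unsafe one.

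To our knowledge, no earlier method for this problem is polynomial in the number of adversaries, the horizon and the accuracy at once. Our contributions are as follows.

1. **Coalescence.** For anonymous adversaries with regular noise and bounded influence, we construct an exact simulator with the following property. The random seeds of $H$ steps determine a list of $e^{O(H)}$ states, and a run from any given state ends in that list except with probability $Ne^{-\Omega(H)}$ (Theorem 1).
2. **Algorithm and analysis.** Under Assumptions 1–4 below, we obtain a fully polynomial additive approximation scheme for the risk–cost front over all history-dependent policies (Theorem 3). The planner is different from SMO-SST, and its assumptions are incomparable with those of [1].
3. **Hardness.** Dropping any one of the three conditions on the adversaries makes the problem NP-hard at constant accuracy (Theorem 4).

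The proof borrows several tools. These are Nummelin's splitting [13] and its use for exact coalescence [14], correlated sampling [15], importance-weighted backups [8], and multilevel Monte Carlo [16], [6], [7]. The counting argument is modeled on dimension bounds for attractors [17] and on zooming quantizers [18]. The new steps are to use anonymity to obtain coalescence onto a short list without any mixing, and to use that list to chain short multilevel trees over a long horizon.

*Organization:* Sections II and III give the model and the problem. Section IV constructs the planner, Section V analyzes it, Section VI examines the assumptions, and Section VII concludes.

## II. System Model

*Notation:* Write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The symbol $\triangle$ is symmetric difference, $\operatorname{clip}$ is projection onto $[0,1]$, and $\|\cdot\|_1$ is the $\ell_1$ or $L^1$ norm. For a random variable, $\|\cdot\|_2$ is its root mean square. All sets and maps are Borel.

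The ego has state $x_t\in\mathcal X\subset\mathbb R^{n_e}$. Its control $u_t$ lies in $\mathcal U\subset[0,1]^{n_u}$, a finite union of closed boxes, which may be single points. Adversary $i\in[N]$ has state $\xi^i_t=(m^i_t,z^i_t)\in\mathbb M\times\mathbb R^d$, where the mode set $\mathbb M$ is finite. The joint state is $y_t=(x_t,\xi^1_t,\dots,\xi^N_t)$.

Given the history and $u_t$, the $N+1$ agents move independently:
$$
x_{t+1}\sim p_t(\cdot\mid y_t,u_t)\,\mu,\qquad
m^i_{t+1}\sim\rho^i_t(\cdot\mid y_t),\qquad
z^i_{t+1}=f^i_t(m^i_{t+1},y_t)+\nu^i_t. \tag{1}
$$
Here $p_t$ is a density with respect to a fixed probability measure $\mu$. The drift $f^i_t$ takes values in $[0,1]^d$, and the disturbances $\nu^i_t$ are IID. The *response* of adversary $i$ is the vector
$$a^i_t(y):=\big(\rho^i_t(m\mid y),\,f^i_t(m,y)\big)_{m\in\mathbb M}.$$

Running costs $\ell_t(y,u)$ and the terminal cost $\ell_T(y)$ take values in $[0,1]$. The safe set is $\mathcal Y_{\rm safe}$. As in [1], the indicator $b_t$ equals $1$ if one of $y_0,\dots,y_t$ is unsafe, and $0$ otherwise. Fix a constant $L\ge1$.

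**Assumption 1 (Ego Regularity).** We have $p_t\le L$, and both $p_t(x'\mid y,\cdot)$ and $\ell_t(y,\cdot)$ are $L$-Lipschitz on $\mathcal U$.

**Assumption 2 (Anonymity).** Permuting the adversaries in $y$ permutes their responses in the same way. It leaves $p_t$, the costs and membership in $\mathcal Y_{\rm safe}$ unchanged.

**Assumption 3 (Regular Noise).** The disturbance has a uniformly continuous density $g$ with an integrable weak gradient. There is a probability density $\bar g$ such that $g(z-f)\le L\bar g(z)$ for all $z\in\mathbb R^d$ and $f\in[0,1]^d$.

**Assumption 4 (Bounded Influence).** If $y$ and $y'$ differ only in the state of one adversary, then
$$\sum_{i=1}^N\|a^i_t(y)-a^i_t(y')\|_1\le L.$$

A fixed number of adversary types can be encoded in the mode. Gaussian, Laplace and product Beta(3,3) noise satisfy Assumption 3.

Assumption 4 does not require $L$ to be small, and it places no restriction on reactions to the ego. It holds whenever each adversary responds only to the ego and to its own state. It still holds if responses also have uniformly Lipschitz dependence on averages $N^{-1}\sum_j\phi(x,\xi^i,\xi^j)$, with $\phi$ bounded and possibly discontinuous.

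## III. Problem Formulation

The initial state is known. A *policy* chooses $u_t$ from the full history of joint states and controls, possibly at random. Let $\Sigma$ be the set of all policies.

**Definition 1 (Risk–Cost Objective).** For $\sigma\in\Sigma$, let $J(\sigma)=(J_{\rm risk}(\sigma),J_{\rm cost}(\sigma))$, where
$$
J_{\rm risk}(\sigma):=\mathbb E^\sigma[b_T],\qquad
J_{\rm cost}(\sigma):=\mathbb E^\sigma\Big[\sum_{t=0}^{T-1}\ell_t(y_t,u_t)+\ell_T(y_T)\Big].
$$

A *mixture* selects one of several policies at random at time zero and follows it throughout. Its objective is the corresponding convex combination.

**Definition 2 (Pareto Cover).** A finite set $\hat\Sigma\subset\Sigma$ is an *$\epsilon$-Pareto cover* if, for every $\sigma\in\Sigma$, some mixture $\hat\sigma$ of at most two members of $\hat\Sigma$ satisfies $J(\hat\sigma)\le J(\sigma)+(\epsilon,\epsilon)$ componentwise.

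We seek a cover whose policies can be executed and evaluated efficiently. Time is measured in the real-number model. Arithmetic operations, comparisons and evaluations of the model functions have unit cost, as do samples from $\mu$, $\bar g$ and the uniform law.

A *constant* may depend on $n_e,\mathcal U,|\mathbb M|,d,g$ and $L$. It may not depend on $N$, $T$, $\epsilon$ or the remaining model functions. Finitely many such constants are built into the planner.

## IV. Methods

We first construct the simulator, then an estimator for short blocks of time, and finally the planner that joins the blocks.

### A. A Regenerative Simulator

Fix $\eta>0$ and a mesh $h$ with $1/h$ an integer. Both are chosen in Lemma 1. Let $\mathcal G=(h\mathbb Z)^d\cap[0,1]^d$, and let $(\psi_v)_{v\in\mathcal G}$ be the multilinear interpolation weights. Put
$$g_1:=(g-\eta)_+,\qquad \beta:=\int g_1.$$

A *cell* is a pair $c=(m,v)\in\mathcal C:=\mathbb M\times\mathcal G$. Let $P_c$ be the law with mode $m$ and position density $g_1(\cdot-v)/\beta$. For a response $a=(\rho_m,f_m)_m$, define
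$$
w_{(m,v)}(a):=\rho_m\psi_v(f_m),\qquad
r_a(m,z):=\rho_m\Big[g(z-f_m)-\sum_v\psi_v(f_m)g_1(z-v)\Big].
$$
An adversary with response $a$ then has next-state law
$$
\beta\sum_{c\in\mathcal C}w_c(a)P_c+r_a. \tag{2}
$$
The residual $r_a$ has mass $1-\beta$, and Lemma 1 makes it nonnegative.

We couple draws by correlated sampling [15]. Consider probability densities bounded by a common constant $G$ with respect to a reference law. A *stream* is an IID sequence $(Y_j,U_j)$, with $Y_j$ drawn from the reference law and $U_j$ independent and uniform on $[0,1]$. The draw from a density $q$ is the first $Y_j$ with $GU_j<q(Y_j)$.

For two densities $q,q'$, the first proposal accepted by either is rejected by the other with probability $\int|q-q'|/\int\max\{q,q'\}$. Therefore
$$
\mathbb P(\text{the draws from }q\text{ and }q'\text{ differ})\le\|q-q'\|_1. \tag{3}
$$
We apply this to $w(a)$, with the uniform reference on $\mathcal C$, and to $r_a/(1-\beta)$, with reference $\mathrm{Uniform}(\mathbb M)\otimes\bar g$. Each draw takes constant expected time. On the null event that no proposal is accepted, assign a fixed value.

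**Definition 3 (Crowd and Node).** The *names* available at time $t$ are $\mathcal N_t:=[N]\cup([t]\times\mathcal C\times[N])$. A *crowd* $Z$ is a set of $N$ pairs (name, adversary state) with distinct names. A *node* is a triple $s=(x,Z,b)$.

By Assumption 2, the model functions and the response of each member are well defined at a node. Names only determine which random numbers a member uses.

**Definition 4 (Seed).** A *seed* $\omega$ for time $t$ consists of the following independent objects, generated on demand and stored:

- an ego state $x(\omega)\sim\mu$;
- for each name in $\mathcal N_t$, a coin with heads probability $\beta$, and two streams;
- for each $c\in\mathcal C$ and $i\in[N]$, a state $\zeta_{c,i}\sim P_c$.

The successor $F_t(s,\omega)$ is computed as follows.

1. Each member whose coin shows tails keeps its name and draws a state from $r_a/(1-\beta)$, where $a$ is its response. Let $S$ be the resulting set of pairs.
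2. Each member whose coin shows heads draws a cell from $w(a)$ and is discarded. Let $n_c$ count the draws of cell $c$.
3. The new crowd is $S\cup\operatorname{New}(n)$, where
$$\operatorname{New}(n):=\{((t+1,c,i),\zeta_{c,i}):c\in\mathcal C,\ i\le n_c\}.$$
4. The new ego state is $x(\omega)$, and $b$ is updated from the new joint state.

The members that show heads thus affect the new crowd only through the count vector $n$, which has constant dimension. The map $F_t$ does not involve the control, which will enter through a weight.

### B. Multilevel Backups

Fix $\theta\in[0,1]$ and an accuracy $\delta\in(0,1/2]$. Let $\mathcal U_\delta\subset\mathcal U$ be a $\delta$-net of size $O(\delta^{-n_u})$. Define
$$
c_t:=\frac{(1-\theta)\ell_t}{T+1},\qquad V_T(y,b):=\frac{\theta b+(1-\theta)\ell_T(y)}{T+1},
$$
and, under the dynamics (1),
$$
Q_t(y,b,u):=c_t(y,u)+\mathbb E[V_{t+1}(y_{t+1},b_{t+1})\mid y,b,u],\qquad V_t:=\min_{u\in\mathcal U_\delta}Q_t.
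$$
By backward induction, these functions take values in $[0,1]$ and are symmetric in the adversaries. For a function $\varphi$ on nodes, set
$$
(\mathcal B_t\varphi)(s):=\operatorname{clip}\min_{u\in\mathcal U_\delta}\Big\{c_t(s,u)+\mathbb E_\omega\big[p_t(x(\omega)\mid s,u)\,\varphi(F_t(s,\omega))\big]\Big\}.
$$

Consider a block of at most $H$ steps that ends at time $t'$, with a terminal function $\varphi$ valued in $[0,1]$. Draw independent seeds $\omega_{t,1},\omega_{t,2},\dots$ for each step $t$ of the block. *All nodes use these same seeds.*

Let $A^0_t:=0$ at every time, and let $A^l_{t'}:=\varphi$ for $l\ge1$. For $t<t'$ and $l\ge1$, define
$$
A^l_t(s):=\operatorname{clip}\min_{u\in\mathcal U_\delta}\Big\{c_t(s,u)+\sum_{j=1}^{l+\kappa}\frac1{M_j}\sum_{i=1}^{M_j}p_t(x(\omega_{t,i})\mid s,u)\,\big(A^j_{t+1}-A^{j-1}_{t+1}\big)(F_t(s,\omega_{t,i}))\Big\}, \tag{4}
$$
where $M_j:=16^{\,l+\kappa-j}$ and $\kappa$ is a constant integer.

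We evaluate (4) at level $k$ at the start of the block. A call at level $l$ reaches a call at level $l'$ only through a seed index $i\le16^{l+\kappa-l'}$. Along any chain of calls, the product of the indices is therefore at most $16^{k+\kappa H}$. Call index strings with this property *admissible*. Since $\sum_{i\ge1}i^{-2}<2$, the number of admissible strings of any given length $j\le H$ is at most
$$
\sum_{i_1,\dots,i_j}\Big(\frac{16^{k+\kappa H}}{i_1\cdots i_j}\Big)^2\le256^kB^H=:n_{\rm leaf},\qquad B:=2\cdot256^\kappa. \tag{5}
$$

### C. The Planner

Let $C_0$ be the constant of Lemma 4 below. Choose $\kappa$ and $\gamma$ by
$$\kappa:=\lceil\log_2(L+6C_0)\rceil,\qquad \gamma:=\frac1{12B(1+L)},$$
and take $\eta,h$ from Lemma 1 for this $\gamma$. All of these are constants. Let $R$ be the least odd integer that is at least $8\ln(2TL^T/\delta)$, and set
$$
k:=\lceil\log_2(4T/\delta)\rceil,\qquad H:=\lceil\log_2(12BRN\,256^k)\rceil. \tag{6}
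$$
In particular, $H=O(\log(NT/\delta))$.

> **Algorithm 1: $\mathtt{Value}(t,s)$**
>
> 1. Choose $t=t_0<\dots<t_n=T$ so that each block has $H$ steps, except that the last may be shorter. Give each block $R$ independent families of seeds.
> 2. Set $\mathcal W_0=\{s\}$. For $i=0,\dots,n-1$, propagate every node of $\mathcal W_i$ through block $i$, along every admissible string of every family. Let $\mathcal W_{i+1}$ be the set of *distinct* nodes obtained.
> 3. Set $\hat V_T=V_T$. For $i=n-1,\dots,0$, compute on $\mathcal W_i$ the function $\hat V_{t_i}$, defined as the median over the $R$ families of $A^k_{t_i}$ with terminal function $\hat V_{t_{i+1}}$.
> 4. Return $\hat V_t(s)$.

The sets $\mathcal W_i$ play the part of the witness sets in [1], with witness radius zero. Merging nodes therefore introduces no error.

> **Algorithm 2: the policy $\sigma_\theta$ at time $t$**
>
> 1. Form a node $s$ from $(y_t,b_t)$, using the names $[N]$.
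> 2. Draw $M=\lceil\delta^{-2}\rceil$ fresh seeds $\omega_i$. Independently compute $v_i=\mathtt{Value}(t+1,F_t(s,\omega_i))$.
> 3. Apply a control $u\in\mathcal U_\delta$ that minimizes $\hat Q(u):=c_t(s,u)+M^{-1}\sum_ip_t(x(\omega_i)\mid s,u)\,v_i$.

## V. Analysis

The analysis has three parts. We show that simulated crowds coalesce, deduce that $\mathtt{Value}$ is efficient as well as accurate, and then pass from values to the Pareto front. Assumptions 1–4 hold throughout this section.

### A. Coalescence of Crowds

The first step makes the residual in (2) small in both mass and sensitivity.

**Lemma 1 (Splitting).** For every $\gamma\in(0,1)$, there are $\eta,h>0$ such that $0<1-\beta\le\gamma$ and, for all responses $a,a'$,
$$
r_a\ge0,\qquad\|r_a-r_{a'}\|_1\le\gamma\|a-a'\|_1,\qquad\|w(a)-w(a')\|_1\le\tfrac2h\|a-a'\|_1 .
$$

*Proof.* Let $g_2:=g-g_1=\min\{g,\eta\}$. Its weak derivatives are $\partial_jg_2=\mathbf 1_{\{0<g<\eta\}}\partial_jg$. By dominated convergence, we can choose $\eta$ so that $1-\beta=\|g_2\|_1\le\gamma$ and $\|\partial_jg_2\|_1\le\gamma/2$ for every $j$. Note that $\|g_2\|_1>0$.

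Next use the uniform continuity of $g$ and the continuity of translation in $L^1$. Choose $h$ so that every shift $f$ with $\|f\|_\infty\le h$ satisfies
$$
\sup_z|g(z-f)-g(z)|\le\eta,\qquad\|\partial_jg_1(\cdot-f)-\partial_jg_1\|_1\le\gamma/2\quad\text{for all }j .
$$

Put $\bar r_f:=g(\cdot-f)-\sum_v\psi_v(f)g_1(\cdot-v)$. If $\psi_v(f)>0$, then $\|v-f\|_\infty\le h$, and so $g_1(\cdot-v)\le g(\cdot-f)$. Hence $\bar r_f\ge0$ and $\|\bar r_f\|_1=1-\beta$.

Inside a grid cube, the derivative of $\sum_v\psi_v(f)g_1(\cdot-v)$ in the coordinate $f_j$ is a convex combination of difference quotients along edges of the cube. It is thus an average of $-\partial_jg_1(\cdot-f')$ over points $f'$ of that cube. Consequently,
$$\|\partial_{f_j}\bar r_f\|_1\le\|\partial_jg_2\|_1+\gamma/2\le\gamma .$$
Since $\bar r_f$ is continuous across cubes, $\|\bar r_f-\bar r_{f'}\|_1\le\gamma\|f-f'\|_1$. It follows that
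$$
\|r_a-r_{a'}\|_1\le\sum_m\big((1-\beta)|\rho_m-\rho'_m|+\gamma\|f_m-f'_m\|_1\big)\le\gamma\|a-a'\|_1 .
$$
The bound on $w$ follows in the same way from $\sum_v|\partial_j\psi_v|=2/h$. ∎

**Lemma 2 (Exactness).** For every node $s$ and every $u\in\mathcal U$,
$$
Q_t(s,u)=c_t(s,u)+\mathbb E_\omega\big[p_t(x(\omega)\mid s,u)\,V_{t+1}(F_t(s,\omega))\big].
$$
In particular, $V_t=\mathcal B_tV_{t+1}$, and $Q_t$ is $2L$-Lipschitz in $u$.

*Proof.* Condition on the coins and the cell draws. Assign $\zeta_{c,1},\dots,\zeta_{c,n_c}$ to the members that drew $c$, in a fixed order. Each of them receives an independent sample from $P_c$.

Unconditionally, the members therefore receive independent states with the laws (2). These are the states of the new crowd, up to an order that the symmetric function $V_{t+1}$ ignores. They are independent of $x(\omega)$, and the weight $p_t$ converts the law $\mu$ into the ego's transition law. The Lipschitz bound follows from Assumption 1. ∎

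We now compare two crowds under one seed. Their count vectors may differ by more than the crowds did, but the rest of the discrepancy contracts. Put
$$\lambda:=6\gamma(1+L)=\frac1{2B},\qquad C_1:=1+\frac{2L}h.$$

**Lemma 3 (Contraction Outside the Counts).** Update crowds $Z,Z'$ at the same time, with the same ego state and the same random seed. Let $(S,n)$ and $(S',n')$ be the outcomes. Then
$$
\mathbb E|S\triangle S'|\le\tfrac\lambda6|Z\triangle Z'|,\qquad\mathbb E\|n-n'\|_1\le C_1|Z\triangle Z'| .
$$

*Proof.* Write $|Z\triangle Z'|=2D$. Order both crowds so that their shared members occupy the same positions, and change the other $D$ positions one at a time. Assumption 4 gives $\sum\|a-a'\|_1\le LD$, where the sum is over shared members and $a,a'$ are a member's two responses.

An unshared member contributes at most one to $|S\triangle S'|$, and only if its coin shows tails. A shared member has the same coin in both updates. It contributes two if that coin shows tails and its two residual draws differ, and nothing otherwise. By (3) and Lemma 1, this event has probability at most $\|r_a-r_{a'}\|_1\le\gamma\|a-a'\|_1$. Thus
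$$\mathbb E|S\triangle S'|\le2D\gamma+2\gamma LD=\tfrac\lambda6\cdot2D .$$

Similarly, an unshared member contributes at most one to $\|n-n'\|_1$. A shared member contributes at most two, and only if its cell draws differ. Hence $\mathbb E\|n-n'\|_1\le2D+2(2/h)LD=C_1\cdot2D$. ∎

Recording the counts exactly would take order $\log N$ bits per step, which leads only to a quasi-polynomial bound. The next proof records them at a resolution that shrinks along with the discrepancy. A constant number of bits per step then suffices on average.

**Theorem 1 (List Coalescence).** There is a constant $\Lambda\ge1$ with the following property. Let $H\ge1$, and let $\omega_1,\dots,\omega_H$ be independent seeds for consecutive times starting at $t$. These seeds determine a list $\mathcal L$ of at most $\Lambda^H$ nodes such that, for every fixed node $s$ at time $t$,
$$
\mathbb P(s_H\notin\mathcal L)\le3N\lambda^{H-1},
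$$
where $s_H$ is obtained by propagating $s$ with $\omega_1,\dots,\omega_H$.

*Proof.* After $j\ge1$ steps the node has the form $s_j=(x(\omega_j),Z_j,b_j)$. We describe a decoder that knows the seeds but not $s$. It receives one message per step. It maintains a crowd $\hat Z_j$ and a number $D_j>0$ satisfying
$$|Z_j\triangle\hat Z_j|\le D_j. \tag{7}$$
Initially, $\hat Z_1$ is a fixed crowd with names $[N]$, and $D_1=2N$.

*Messages.* For $j=1,\dots,H-1$, update both $Z_j$ and $\hat Z_j$ with ego state $x(\omega_j)$ and seed $\omega_{j+1}$. Call the outcomes $(S,n)$ and $(\hat S,\hat n)$. The decoder can compute the second outcome. Put $E_j:=\lambda D_j/6$ and $\Delta_j:=E_j/|\mathcal C|$. The message is $(\chi_j,q_j)\in\mathbb Z_{\ge0}\times\mathbb Z^{\mathcal C}$, where
$$
\chi_j:=\Big\lceil\frac{|S\triangle\hat S|}{E_j}\Big\rceil,\qquad q_{j,c}:=\frac{n_c-\hat n_c}{\Delta_j}\ \text{ rounded toward zero}.
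$$
By Lemma 3 and (7), conditionally on $\omega_1,\dots,\omega_j$,
$$
\mathbb E\chi_j\le2,\qquad\mathbb E\|q_j\|_1\le6C_1|\mathcal C|/\lambda. \tag{8}
$$

*Decoding.* The decoder sets
$$\tilde n_c:=\hat n_c+\operatorname{sign}(q_{j,c})\,\big\lceil|q_{j,c}|\Delta_j\big\rceil .$$
Because $n_c-\hat n_c$ is an integer, $\tilde n_c$ lies between $\hat n_c$ and $n_c$, and $|\tilde n_c-n_c|<\Delta_j$. To define the decoder on arbitrary messages, also project $\tilde n_c$ onto $[0,N]$. This has no effect on the true messages.

Let $\tilde Z:=\hat S\cup\operatorname{New}(\tilde n)$. Since $|\operatorname{New}(n)\triangle\operatorname{New}(\tilde n)|=\|n-\tilde n\|_1\le E_j$, we have
$$|Z_{j+1}\triangle\tilde Z|\le(\chi_j+1)E_j .$$
The size of $\tilde Z$ differs from $N$ by at most the same amount. The decoder restores size $N$ by a fixed rule: it either deletes members, or adds members with a fixed state and unused names from $[N]$. Enough such names exist, because $\tilde Z$ uses at most $|\tilde Z|$ of them. Call the result $\hat Z_{j+1}$. Then (7) holds at step $j+1$ with
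$$D_{j+1}:=2(\chi_j+1)E_j .$$

*Exact recovery.* By (8), $\mathbb ED_{j+1}\le\lambda\,\mathbb ED_j$. The left side of (7) is an integer, so
$$\mathbb P(Z_H\ne\hat Z_H)\le\mathbb P(D_H\ge1)\le2N\lambda^{H-1}.$$

*Counting.* Give a sequence of messages the weight
$$W:=\prod_{j=1}^{H-1}(1+\chi_j+\|q_j\|_1).$$
By (8) and successive conditioning, the true sequence has $\mathbb EW\le C_2^{H-1}$, where $C_2:=3+6C_1|\mathcal C|/\lambda$. Its weight therefore exceeds $\bar W:=(C_2/\lambda)^{H-1}$ with probability at most $\lambda^{H-1}$.

Let $r:=|\mathcal C|+2$ and $C_3:=\sum_{v\in\mathbb Z^{|\mathcal C|+1}}(1+\|v\|_1)^{-r}<\infty$. The number of sequences of weight at most $\bar W$ is at most
$$
\sum_{\text{all sequences}}(\bar W/W)^r\le\big((C_2/\lambda)^rC_3\big)^{H-1}.
$$

Let $\mathcal L$ consist of the nodes $(x(\omega_H),\hat Z_H,b)$, where $b\in\{0,1\}$ and $\hat Z_H$ is decoded from one of these sequences. This list depends only on the seeds. It has at most $\Lambda^H$ elements for $\Lambda:=2(C_2/\lambda)^rC_3$, and it misses $s_H$ with probability at most $(2N+1)\lambda^{H-1}$. ∎

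The theorem does not say that the crowd forgets its initial state. For example, the number of adversaries in an absorbing mode is remembered, and different values lead to different entries of the list. The planner never constructs the list, which is used only to count distinct nodes.

### B. Accuracy and Size of the Search Graph

The following maximal inequality lets one set of samples serve all controls.

**Lemma 4 (Uniform Sampling Error).** There is a constant $C_0\ge1$, depending only on $L$ and $n_u$, with the following property. Let $(X_i,Y_i)_{i\le M}$ be IID copies of $(X,Y)\in\mathcal X\times\mathbb R$, with $Y$ bounded. Then, for all $t$ and $s$,
$$
\Big\|\max_{u\in\mathcal U_\delta}\Big|\frac1M\sum_{i=1}^Mp_t(X_i\mid s,u)Y_i-\mathbb E[p_t(X\mid s,u)Y]\Big|\Big\|_2\le\frac{C_0\|Y\|_2}{\sqrt M}.
$$

*Proof.* We use [19, Theorem 2.14.1]. For a finite function class with envelope $\Phi$, it bounds the root mean square of the maximal deviation by an absolute constant times
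$$
\frac{\|\Phi\|_2}{\sqrt M}\,\sup_P\int_0^1\sqrt{1+\log N_P(\varepsilon\|\Phi\|_{L^2(P)})}\,d\varepsilon .
$$
Here $P$ ranges over finitely supported laws, and $N_P$ is the covering number of the class in $L^2(P)$.

Take $\Phi=L|Y|$. By Assumption 1, the functions indexed by $u$ and $u'$ differ pointwise by at most $\|u-u'\|\Phi$. The covering numbers are therefore $O(\varepsilon^{-n_u})$, uniformly in $P$ and $\delta$, and the integral is bounded in terms of $n_u$. ∎

**Lemma 5 (Block Accuracy).** Fix $\varphi$ with values in $[0,1]$, and let $\varphi_t:=\mathcal B_t\cdots\mathcal B_{t'-1}\varphi$. For every time $t$ in the block, every node $s$ and every $l\ge0$,
$$\|A^l_t(s)-\varphi_t(s)\|_2\le2^{-l}.$$

*Proof.* The claim is immediate if $l=0$ or $t=t'$. Suppose it holds at time $t+1$, and let $l\ge1$. Condition on the seeds of later times, so that the functions $A^j_{t+1}$ are fixed.

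Replace each sample average in (4) by its conditional expectation. At every fixed node, $A^j_{t+1}-A^{j-1}_{t+1}$ has root mean square at most $3\cdot2^{-j}$. The same holds at $F_t(s,\omega_{t,i})$, which is independent of the later seeds. Apply Lemma 4 conditionally, and then the triangle inequality. The replacement changes $A^l_t(s)$, in root mean square, by at most
$$
\sum_{j=1}^{l+\kappa}3C_0\,2^{-j}\,4^{-(l+\kappa-j)}\le6C_0\,2^{-l-\kappa}.
$$
No independence between levels is used here.

After the replacement the sum telescopes, and (4) becomes $(\mathcal B_tA^{l+\kappa}_{t+1})(s)$. This differs from $\varphi_t(s)$ by at most
$$L\,\mathbb E_\omega\big|A^{l+\kappa}_{t+1}-\varphi_{t+1}\big|(F_t(s,\omega)),$$
which has root mean square at most $L2^{-l-\kappa}$. The total error is at most $(L+6C_0)2^{-l-\kappa}\le2^{-l}$. ∎

A block multiplies the number of nodes by at most $Rn_{\rm leaf}$, which grows like $B^H$. By Theorem 1, the expected fraction that misses the lists decays like $(2B)^{-H}$. This is the reason for choosing the splitting after the constant $B$.

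**Theorem 2 (Polynomial-Time Value Estimation).** For every $t$ and $s$, the output of $\mathtt{Value}(t,s)$ lies in $[0,1]$ and satisfies $\mathbb E|\hat V_t(s)-V_t(s)|\le\delta$. Its expected running time is at most $(NT/\delta)^C$ for a constant $C$.

*Proof.* *Accuracy.* The recursion in Algorithm 1 defines $\hat V_{t_i}$ at every node, although it is computed only on $\mathcal W_i$. This function depends only on the seeds of blocks $i,i+1,\dots$. Put
$$
e_i:=(n-i)2^{1-k},\qquad\pi_i:=\sup_s\mathbb E\big(|\hat V_{t_i}(s)-V_{t_i}(s)|-e_i\big)_+ ,
$$
so that $\pi_n=0$. Let $\tilde V:=\mathcal B_{t_i}\cdots\mathcal B_{t_{i+1}-1}\hat V_{t_{i+1}}$.

Condition on the later blocks. By Lemma 5 and Chebyshev's inequality, each of the $R$ independent estimates at $s$ is farther than $2^{1-k}$ from $\tilde V(s)$ with probability at most $1/4$. By Hoeffding's inequality, their median is that far with probability at most $e^{-R/8}$.

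The weights $p_t$ have mean one and are at most $L$. Hence, for bounded functions $\varphi,\varphi'$ and any $a\ge0$,
$$
\big(|\mathcal B_t\varphi-\mathcal B_t\varphi'|(s)-a\big)_+\le L\,\mathbb E_\omega\big(|\varphi-\varphi'|(F_t(s,\omega))-a\big)_+ .
$$
Iterate this through the block with $a=e_{i+1}$, and use Lemma 2 and Fubini's theorem. This gives
$$\mathbb E\big(|\tilde V(s)-V_{t_i}(s)|-e_{i+1}\big)_+\le L^{t_{i+1}-t_i}\pi_{i+1}.$$
All values lie in $[0,1]$, so $\pi_i\le e^{-R/8}+L^{t_{i+1}-t_i}\pi_{i+1}$. It follows that $\pi_0\le TL^Te^{-R/8}\le\delta/2$. Also $e_0\le T2^{1-k}\le\delta/2$, which proves the error bound.

*Size.* The set $\mathcal W_i$ depends only on earlier blocks, so it is independent of the seeds of block $i$. Suppose this block has $H$ steps, and fix one family and one admissible string. The $H$ seeds along the string are independent, so Theorem 1 applies. Among the successors of the nodes of $\mathcal W_i$, at most $\Lambda^H$ distinct ones lie in the list. Given $\mathcal W_i$, the expected number outside the list is at most $3N\lambda^{H-1}|\mathcal W_i|$.

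Summing over families and strings gives
$$
\mathbb E|\mathcal W_{i+1}|\le Rn_{\rm leaf}\Lambda^H+3NRn_{\rm leaf}\lambda^{H-1}\,\mathbb E|\mathcal W_i| .
$$
By (5), (6) and $\lambda=1/(2B)$, the coefficient of $\mathbb E|\mathcal W_i|$ equals $6BRN\,256^k2^{-H}\le1/2$. Hence
$$\mathbb E|\mathcal W_i|\le2Rn_{\rm leaf}\Lambda^H\qquad\text{for all }i<n .$$
Since $k$ and $H$ are $O(\log(NT/\delta))$, this bound is polynomial in $NT/\delta$.

*Time.* For one node of $\mathcal W_i$ and one family, tabulate (4) over the admissible strings and the required levels, which are at most $k+\kappa H$. Each seed is independent of the node to which it is applied, so each rejection sample takes constant expected time. The expected work is therefore polynomial in $N$, $T$, $n_{\rm leaf}$ and $|\mathcal U_\delta|$.

Duplicates are removed by sorting. A block never produces more than $(Rn_{\rm leaf})^T$ nodes, so the logarithmic factor from sorting is always at most $T\log_2(Rn_{\rm leaf})$. Multiplying by $R\,\mathbb E|\mathcal W_i|$ and summing over blocks proves the claim. ∎

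### C. Approximation of the Pareto Front

We can now prove the main result.

**Theorem 3 (Fully Polynomial Approximation).** Under Assumptions 1–4, there is a constant $C$ such that the following holds for all $N,T\ge1$ and $\epsilon\in(0,1/2]$. Set
$$
\delta:=\frac{\epsilon}{4T(T+1)(C_0+2L)},\qquad K:=\Big\lceil\frac{2(T+2)}\epsilon\Big\rceil,\qquad\hat\Sigma:=\{\sigma_{j/K}:j=0,\dots,K\}.
$$

1. The set $\hat\Sigma$ is an $\epsilon$-Pareto cover.
2. At every state, each policy in $\hat\Sigma$ computes its control in expected time at most $(NT/\epsilon)^C$.
3. For any $\alpha\in(0,1)$, all objective vectors of $\hat\Sigma$ can be estimated to within $\epsilon$ in each coordinate, with probability at least $1-\alpha$, in expected time at most $(NT/\epsilon)^C\log(2/\alpha)$.

*Proof.* Write $J_\theta:=\theta J_{\rm risk}+(1-\theta)J_{\rm cost}$. For any policy $\sigma$, telescoping the definition of $Q_t$ gives
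$$
\frac{J_\theta(\sigma)}{T+1}=V_0(y_0,b_0)+\sum_{t=0}^{T-1}\mathbb E^\sigma\big[Q_t(y_t,b_t,u_t)-V_t(y_t,b_t)\big]. \tag{9}
$$
Since $Q_t$ is $2L$-Lipschitz in $u$ and $\mathcal U_\delta$ is a $\delta$-net, every summand is at least $-2L\delta$.

In Algorithm 2 the pairs $(x(\omega_i),v_i)$ are IID. Lemma 4 bounds the sampling error of $\hat Q$ by $C_0\delta$. Lemma 2 and Theorem 2 bound its bias by $L\delta$. Thus
$$\mathbb E\max_{u\in\mathcal U_\delta}|\hat Q(u)-Q_t(s,u)|\le(C_0+L)\delta .$$
Under $\sigma_\theta$, every summand in (9) is therefore at most $2(C_0+L)\delta$. By the choice of $\delta$,
$$
J_\theta(\sigma_\theta)\le J_\theta(\sigma)+\epsilon/2\qquad\text{for all }\sigma\in\Sigma. \tag{10}
$$

Fix $\sigma$. For any policy $\sigma'$, the difference $J_\theta(\sigma')-J_\theta(\sigma)$ is $(T+2)$-Lipschitz in $\theta$. Apply (10) at the grid point nearest to $\theta$. It shows that, for every $\theta\in[0,1]$, some $\sigma'\in\hat\Sigma$ has $J_\theta(\sigma')\le J_\theta(\sigma)+\epsilon$.

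By the minimax theorem, a single mixture of $\hat\Sigma$ satisfies this inequality for all $\theta$, including $\theta=0$ and $\theta=1$. Its objective lies in the polygon $\operatorname{conv}J(\hat\Sigma)$. Move this point in the direction $(-1,-1)$ as far as the polygon allows. The resulting point is a convex combination of at most two vertices, which proves (1).

Statement (2) follows from Theorem 2. For (3), simulate each policy $O\big((T/\epsilon)^2\log(2K/\alpha)\big)$ times, and apply Hoeffding's inequality and a union bound. The dynamics can be simulated by rejection sampling from $\mu$ and $\bar g$. ∎

The objectives in Theorem 3 average over the planner's own randomness, so the cover property has no failure probability. The usual chance-constrained problem is solved by reading off one point of the front.

**Corollary 1 (Chance Constraints).** Let $\bar q$ be a risk threshold, and suppose some policy has risk at most $\bar q-3\epsilon$. In expected time polynomial in $N$, $T$, $1/\epsilon$ and $\log(1/\alpha)$, one can select a policy $\hat\sigma$ such that, with probability at least $1-\alpha$,
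$$
J_{\rm risk}(\hat\sigma)\le\bar q,\qquad J_{\rm cost}(\hat\sigma)\le\inf\{J_{\rm cost}(\sigma):J_{\rm risk}(\sigma)\le\bar q-3\epsilon\}+3\epsilon .
$$

*Proof.* Among mixtures of at most two members of $\hat\Sigma$, minimize estimated cost subject to estimated risk at most $\bar q-\epsilon$. Suppose all estimates are accurate to $\epsilon$. Then the selected mixture has risk at most $\bar q$.

If $\sigma$ has risk at most $\bar q-3\epsilon$, the mixture that covers it is feasible and has estimated cost at most $J_{\rm cost}(\sigma)+2\epsilon$. The selected mixture therefore has true cost at most $J_{\rm cost}(\sigma)+3\epsilon$. ∎

## VI. Scope of the Assumptions

### A. Pursuit–Evasion Environment

In the scenario of [1], a unicycle with Beta(3,3) noise passes adversaries that are Idle, Active or Terminal. Confine the drifts to a bounded workspace and rescale the costs. Take $x_t$ to be the ego state before the speed is clipped and the heading is wrapped. Its transition density is then bounded and Lipschitz in the control, so Assumption 1 holds. Each adversary responds only to the ego and to its own state, so Assumption 4 holds.

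Suppose the adversaries start from a fixed finite set of launch sites. Put the launch site and the bounded pursuit counter into the mode. The continuous state matters only in Active modes, so noise can be added harmlessly in the others. Assumptions 2 and 3 then hold for any number of adversaries. They also hold if idle adversaries start anywhere and wander under a common rule with the same noise.

Early termination can be modeled by a stop control. It charges the terminal cost and sets an ego flag that switches off later costs and constraints. The policy sequences of [1] then belong to $\Sigma$, so Theorem 3 matches or improves on their front to within $\epsilon$.

If the $N$ adversaries instead wait at $N$ distinct fixed sites, then $|\mathbb M|$ grows with $N$, and Theorem 3 gives no polynomial bound. The next result shows that permanent identities are an obstacle in general.

### B. Effect of Removing an Assumption

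**Theorem 4 (Hardness).** Keep Assumption 1, and keep any two of Assumptions 2–4. For suitable fixed $\mathbb M$, $d$, $L$ and noise law, it is NP-hard to distinguish minimum risk at most $0.1$ from minimum risk at least $0.9$. This holds with $N$ and $T$ given in unary and with model functions computable in polynomial time.

*Proof.* Take a 3-CNF formula with $n$ variables and $J$ clauses. Let $\mathcal X=\mathcal U=\{0,1\}$, $x_{t+1}=u_t$ and $T=n+1$, with all costs zero. Assumption 1 holds with $\mu$ uniform and $L\ge2$. Read $x_t$ as the value of variable $t$, for $t\in[n]$.

The modes are Active, Terminal and Capture, and the last two are absorbing. All adversaries start Active. A state is unsafe exactly when some adversary is in Capture.

*Without anonymity.* Let $N=J$, with zero drifts and any noise satisfying Assumption 3. At time $t\in[n]$, Active adversary $j$ moves to Terminal if $x_t$ satisfies clause $j$. Otherwise it stays Active if $t<n$, and moves to Capture if $t=n$. The adversaries do not interact, so Assumption 4 holds. The minimum risk is $0$ if the formula is satisfiable and $1$ otherwise.

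*Without regular noise.* Use the same rule with $d=1$ and $\nu=0$, and keep adversary $j$ at position $j/J$. Each adversary reads its clause from its own position. Assumptions 2 and 4 hold, and the minimum risk is again $0$ or $1$.

*Without bounded influence.* Let $d=2$, and let $\nu$ have independent Beta(3,3) coordinates on $[0,1]$. For $j\in[J]$, define an anchor and a pocket by
$$
v_j:=(j/J,\ 1-j/J),\qquad E_j:=v_j+(1-1/J,\,1]^2 .
$$
If $i<j$, the first coordinate of $v_i+\nu$ is too small for $E_j$. If $i>j$, the second coordinate is too small. The Beta(3,3) law is symmetric, and its distribution function satisfies $10s^3-15s^4+6s^5\ge s^3$ on $[0,1]$. Hence $v_j+\nu\in E_j$ with probability at least $J^{-6}$.

Let $O_0:=[J]$. For $t\in[n]$, let $O_t$ be the set of clauses $j$ such that $E_j$ contains an adversary and $x_t$ does not satisfy clause $j$. Active adversaries behave as follows.

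- If $O_t$ is empty, they move to Terminal.
- If $O_t$ is nonempty and $t=n$, they move to Capture.
- Otherwise they stay Active and take the anchors of $O_t$ as drifts, cyclically by rank. The rank of an adversary is the number of adversaries with strictly smaller first coordinate.

This rule is anonymous. Take $N=J^7(n+J+3)$, with distinct initial first coordinates. Ranks are then almost surely distinct at all times, so each anchor in use receives at least $N/J$ adversaries. Under any policy, the probability that the pocket of an anchor in use is ever left empty is at most $nJe^{-(n+J+3)}<0.1$.

Outside this event, as long as the adversaries are Active, $O_t$ is exactly the set of clauses not satisfied by $x_1,\dots,x_t$. The minimum risk is thus at most $0.1$ for a satisfiable formula and at least $0.9$ otherwise. ∎

The first reduction becomes anonymous if the clause index is stored in the mode. The problem is therefore also NP-hard when $|\mathbb M|$ is part of the input.

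## VII. Conclusion

We showed that the risk–cost Pareto front over all feedback policies can be approximated in expected time polynomial in the number of adversaries, the horizon and the inverse accuracy. The result holds for a regular ego facing anonymous, noisy adversaries of bounded influence. Under a suitable coupling, such crowds coalesce onto short lists, and a search graph that merges only identical nodes stays polynomial in size. Each of the three conditions on the adversaries is needed in the sense of Theorem 4.

This is a complexity result, and the planner has not been implemented. Its exponent grows with the number of cells, which is exponential in $d$ and large when the noise is small. Reducing that exponent, and treating partially observed adversaries, remain open.

## References

[1] T. M. Vielmetti, D. Cherenson, and D. Panagou, "Multi-objective kinodynamic planning in stochastic environments," arXiv:2607.19284, 2026.

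[2] B. Ichter, E. Schmerling, A. Agha-mohammadi, and M. Pavone, "Real-time stochastic kinodynamic motion planning via multiobjective search on GPUs," in *Proc. ICRA*, 2017.

[3] Y. Razzaq, A. Theurkauf, N. Ahmed, and M. Lahijanian, "Multi-objective kinodynamic motion planning with asymptotic Pareto optimality," arXiv:2607.15508, 2026.

[4] Y. Li, Z. Littlefield, and K. E. Bekris, "Asymptotically optimal sampling-based kinodynamic planning," *Int. J. Robotics Research*, 2016.

[5] M. Kearns, Y. Mansour, and A. Y. Ng, "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Machine Learning*, 2002.

[6] C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse, "Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems," arXiv:2303.03390, 2023.

[7] Y. Syed and G. Wang, "Optimal randomized multilevel Monte Carlo for repeatedly nested expectations," in *Proc. ICML*, 2023.

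[8] J. Rust, "Using randomization to break the curse of dimensionality," *Econometrica*, 1997.

[9] R. L. Bray, "A comment on 'Using randomization to break the curse of dimensionality'," *Econometrica*, 2022.

[10] E. Sonu, Y. Chen, and P. Doshi, "Individual planning in agent populations: Exploiting anonymity and frame-action hypergraphs," arXiv:1503.07220, 2015.

[11] E. Bayraktar, N. Bäuerle, and A. D. Kara, "Finite approximations for mean field type multi-agent control and their near optimality," arXiv:2211.09633, 2022.

[12] N. Gast, B. Gaujal, and J.-Y. Le Boudec, "Mean field for Markov decision processes: From discrete to continuous optimization," *IEEE Trans. Automatic Control*, 2012.

[13] E. Nummelin, "A splitting technique for Harris recurrent Markov chains," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1978.

[14] D. J. Murdoch and P. J. Green, "Exact sampling from a continuous state space," *Scandinavian J. Statistics*, 1998.

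[15] J. Kleinberg and É. Tardos, "Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields," *J. ACM*, 2002.

[16] M. B. Giles, "Multilevel Monte Carlo path simulation," *Operations Research*, 2008.

[17] R. Mañé, "On the dimension of the compact invariant sets of certain non-linear maps," in *Lecture Notes in Mathematics*, vol. 898, Springer, 1981.

[18] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Automatic Control*, 2000.

[19] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.
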